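\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\oP}{o_{\PP}}
\newcommand{\tOP}{\widetilde O_{\PP}}
\newcommand{\Dconv}{\stackrel{D}{\longrightarrow}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Ab}{\mathbf{A}}\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Db}{\mathbf{D}}\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Mb}{\mathbf{M}}\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}}\newcommand{\Xb}{\mathbf{X}}
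\newcommand{\Zb}{\mathbf{Z}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\cb}{\mathbf{c}}\newcommand{\db}{\mathbf{d}}
\newcommand{\gb}{\mathbf{g}}\newcommand{\hb}{\mathbf{h}}
\newcommand{\ub}{\mathbf{u}}\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\betab}{{\bm{\beta}}}\newcommand{\thetab}{{\bm{\theta}}}
\newcommand{\deltab}{{\bm{\delta}}}\newcommand{\epsb}{{\bm{\epsilon}}}
\newcommand{\etab}{{\bm{\eta}}}\newcommand{\mub}{{\bm{\mu}}}
\newcommand{\xib}{{\bm{\xi}}}\newcommand{\Sigmab}{{\bm{\Sigma}}}
\newcommand{\Deltab}{{\bm{\Delta}}}

\begin{document}

\title{A short proof of the oracle property for\\ variance function
  estimation in high-dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study sparse linear regression in which the log variance is also
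  a sparse linear function of the predictors. The main theorem of
  Kolar and Sharpnack (2012) is an oracle property for the variance
  estimator of their procedure, HIPPO. We give a short proof of it,
  based on one Frobenius norm bound for the squared residuals and one
  identity for the exponential loss. The printed theorem is false in
  three respects: a constant in the limiting variance, a constant in
  the signal condition, and the permitted number of mean parameters.
  We give a counterexample to each and prove the corrected theorem for
  all of the original sparsity exponents at which it is true. The
  proof also allows more variance parameters and a smaller tuning
  parameter than the original statement.
\end{abstract}

\section{Introduction}

When the noise level in a regression depends on the predictors, it is
natural to fit the mean, fit a variance model to the squared
residuals, and then refit the mean with weights. \citet{ks12} carried
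this scheme to high dimensions by adding a non-convex penalty to each
fit, and named the result HIPPO. Their central result, Theorem~2,
concerns the variance fit. It asserts that the penalized objective has
a strict local minimizer with the correct support, the parametric rate
and a normal limit. Their Theorems~1 and~3 are companion results for
the two least squares fits.

The variance fit is the hard one, for two reasons. The residuals are
dependent, because they all involve the same estimate of the mean. The
loss is exponential, so its minimizer has no closed form. The existing
proofs compare the pseudolikelihood with the likelihood for a known
mean, and control the third-order error of a quadratic approximation
in growing dimension.

This paper makes three contributions. First, we give a proof in which
each difficulty takes a few lines.
\begin{itemize}
\item A linear combination of squared residuals is a quadratic form in
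  the noise. One bound on the Frobenius norm of that form controls the
  score on the support, the score off the support, and the Hessian.
\item The function $\phi(z)=e^{-z}-1+z$ satisfies $\phi'(z)=z-\phi(z)$.
  The error in linearizing the score is therefore made of the same
  nonnegative terms as the loss itself. It is small simply because the
  loss at the minimizer is no larger than the loss at the truth.
\end{itemize}
Second, we show that the printed theorem needs three corrections, and
we find the exact range of sparsity exponents for its rate and for its
normal limit. Finally, we treat the two companion results with the
same tools. No result of \citet{ks12} is used. Apart from the central
limit theorem, we quote only the inequalities of Hoeffding, Bernstein
and Hanson--Wright.

\subsection{Problem Setup and Notation}

The data follow the model
\begin{equation}
  \label{eq:model}
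  y_i=\xb_i'\betab+\sigma_i\epsilon_i,\qquad
  \sigma_i=\exp(\xb_i'\thetab/2),\qquad i\in[n]=\{1,\ldots,n\},
\end{equation}
with unknown $\betab,\thetab\in\RR^p$. Put $S=\supp(\betab)$,
$T=\supp(\thetab)$, $s=|S|$ and $t=|T|$. The design matrix $\Xb$ has
rows $\xb_i'$ and columns $\Xb_j$. A subscript $J\subseteq[p]$
restricts a vector, or the columns of a matrix, to $J$. The dimension,
the parameters and the law of $\xb_i$ may depend on $n$.

We write $\norm{\cdot}$ for the Euclidean and operator norms,
$\norm{\cdot}_F$ for the Frobenius norm and $\odot$ for the entrywise
product. The letter $C$ is a constant that does not depend on $n$.
\emph{With high probability} means with probability tending to one,
and $a_n\gg b_n$ means $b_n/a_n\to0$. Finally, $Y_n=\tOP(b_n)$ means
that $Y_n=\OP(n^\gamma b_n)$ for every $\gamma>0$. For weights
$\omega_1,\ldots,\omega_n$ define the Gram matrix
\[
  \Gb_J(\omega)=n^{-1}\sum_{i\in[n]}\omega_i\,\xb_{i,J}\xb_{i,J}' .
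\]

\subsection{Related Work}

The proof in \citet{ks12} bounds the error of each squared residual,
compares gradients and Hessians with their known-mean versions, and
controls a cubic remainder uniformly in order to apply a lemma of
\citet{hp93}. The inactive coordinates then need a further argument.

The closest later work we know of is \citet{sk14}. They take a fixed
design, Gaussian noise, subpolynomial $\log p$, and $s,t$ polynomially
smaller than $\sqrt n$. They prove a theorem for a known mean, assuming
bounds on empirical moment tensors of orders three, four and six, and
then transfer it to an estimated mean. Their result allows a lasso
first stage, which neither the 2012 theorem nor ours covers. Our proof
needs no known-mean theorem and no higher moment tensors. \citet{zz23}
obtain selection consistency and rates for a different, cross-fitted
estimator.

Several of our ingredients are standard. Showing that an oracle
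estimator is a local minimizer is the approach of \citet{fl01} and
\citet{fl11}, and Lemma~\ref{lem:local} is a simple form of the
criterion in the latter paper. Localizing a convex problem to a ball on
which all linear predictors move by a bounded amount is familiar from
\citet{bach10} and \citet{ob18}. Comparing the loss at the estimator
with the loss at the truth is the usual basic inequality of
M-estimation. Treating squared residuals as quadratic forms is
classical \citep{rao70}. That about $\sqrt n$ first-stage covariates
can bias a two-step estimator was shown by \citet{cjm18}, and our
counterexample is an instance of that phenomenon.

\section{Methodology}

We recall the three stages of HIPPO. Let $\rho_\lambda$ be the SCAD
penalty \citep{fl01} with parameter $a>2$, given by $\rho_\lambda(0)=0$
and
\[
  \rho_\lambda'(u)=\min\{\lambda,\ (a\lambda-u)_+/(a-1)\},\qquad u>0 .
\]
It equals $\lambda u$ on $[0,\lambda]$ and is constant on
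$[a\lambda,\infty)$. The estimators $\hat\betab$, $\hat\thetab$ and
$\hat\betab_w$ are local minimizers over $\bb\in\RR^p$ of, in turn,
\begin{align}
  &\norm{\yb-\Xb\bb}^2+2n\sum_{j\in[p]}\rho_{\lambda_S}(|b_j|),
  \label{eq:stage1}\\
  &\sum_{i\in[n]}\big(\xb_i'\bb+\hat\eta_i^2e^{-\xb_i'\bb}\big)
   +4n\sum_{j\in[p]}\rho_{\lambda_T}(|b_j|),
  \label{eq:stage2}\\
  &\sum_{i\in[n]}\hat\sigma_i^{-2}(y_i-\xb_i'\bb)^2
   +2n\sum_{j\in[p]}\rho_{\lambda_S}(|b_j|),
  \label{eq:stage3}
\end{align}
where $\hat\etab=\yb-\Xb\hat\betab$ and
$\hat\sigma_i=\exp(\xb_i'\hat\thetab/2)$. The third objective is
printed in \citet{ks12} with weights $\hat\sigma_i^{-1}$. Their proof,
and \citet{sk14}, use $\hat\sigma_i^{-2}$.

\section{Theoretical Properties of HIPPO}

We number the theorems as in \citet{ks12}, so the main result is
Theorem~\ref{thm:var}. The proofs are in the Appendix. The assumptions
are their first four, except that we allow $\alpha_T<1/2$ in place of
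$\alpha_T<1/3$. Their fifth assumption follows from these by
Lemma~\ref{lem:gram}.

\medskip
{\it Assumption 1.} The $\xb_i$ are i.i.d.\ with mean zero and
covariance $\Sigmab$, whose eigenvalues lie in a fixed interval
$[C_{\min},C_{\max}]\subset(0,\infty)$. For every unit vector $\vb$,
the subgaussian norm of $\vb'\Sigmab^{-1/2}\xb_i$ is at most $K$.

{\it Assumption 2.} The $\epsilon_i$ are independent of $\Xb$ and are
i.i.d.\ from a fixed subgaussian law with mean $0$ and variance $1$.

{\it Assumption 3.} $\norm{\betab}\le\bar\beta$ and
$\norm{\thetab}\le\bar\theta$ for constants $\bar\beta,\bar\theta$.

{\it Assumption 4.} $s\sim C_Sn^{\alpha_S}$ and $t\sim C_Tn^{\alpha_T}$,
where $\alpha_S\in(0,1)$, $\alpha_T\in(0,1/2)$ and $C_S,C_T>0$.
\medskip

Fix constants $a_0>a$, $c_1>0$ and $c_2>2K^2C_{\max}\bar\theta^2$, and
put $\tau_n=\exp(\sqrt{c_2\log n})$. In each theorem, $\vb$ is any
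deterministic unit vector of the appropriate dimension. The first
result identifies the fit whose residuals enter the second stage.

\begin{theorem}
  \label{thm:ols}
  Let Assumptions 1--4 hold, with
  $\lambda_S\ge c_1\sqrt{\tau_n\log(p)/n}$ and
  $\min_{j\in S}|\beta_j|\ge a_0\lambda_S$. Let $\hat\betab$ be the
  least squares estimator supported on $S$. With high probability it
  is a strict local minimizer of \eqref{eq:stage1}. Moreover,
  \[
    \norm{\hat\betab-\betab}_\infty=\OP\big(\sqrt{\log(s)/n}\big),\qquad
    \frac{\sqrt n}{\zeta_0}\vb'(\hat\betab_S-\betab_S)\Dconv\Ncal(0,1),
  \]
  where
  $\zeta_0^2=\vb'\Sigmab_{SS}^{-1}\EE[\Gb_S(\sigma^2)]\Sigmab_{SS}^{-1}\vb$.
\end{theorem}

The original statement has $\sigma^{-2}$ in place of $\sigma^2$ in this
sandwich formula, which is a sign slip. We now state the main result.
As in the original proof, the residuals are those of the least squares
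fit on $S$.

\begin{theorem}
  \label{thm:var}
  Let Assumptions 1--4 hold, and let $\hat\betab$ be the least squares
  estimator supported on $S$. Put $r_n=\sqrt{t/n}+s/n$ and suppose that
  \begin{equation}
    \label{eq:lambda}
    \lambda_T\gg r_n\log n+\frac{\log p}{\sqrt n},\qquad
    \min_{j\in T}|\theta_j|\ge a_0\lambda_T .
  \end{equation}
  With high probability, \eqref{eq:stage2} has a strict local minimizer
  $\hat\thetab$ with support $T$, and
  $\norm{\hat\thetab-\thetab}=\OP(r_n)$. In particular, if
  $\alpha_S\le(1+\alpha_T)/2$, then
  \begin{equation}
    \label{eq:rate}
    \norm{n^{(1-\alpha_T)/2}(\hat\thetab-\thetab)}=\OP(1).
  \end{equation}
  If $\alpha_S<1/2$, then, with $\zeta^2=\vb'\Sigmab_{TT}^{-1}\vb$,
  \begin{equation}
    \label{eq:clt}
    \frac{\sqrt n}{\zeta}\vb'(\hat\thetab_T-\thetab_T)
    \Dconv\Ncal\big(0,\Var(\epsilon_1^2)\big).
  \end{equation}
\end{theorem}

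\citet{ks12} assume $\lambda_T\ge n^{\alpha_T-1/2}\log(p)\log(n)$. This
implies the first condition in \eqref{eq:lambda} whenever
$\alpha_S\le1/2+\alpha_T$, and so throughout the ranges of
\eqref{eq:rate} and \eqref{eq:clt}. Besides weakening hypotheses,
Theorem~\ref{thm:var} changes their statement in three places.
\begin{enumerate}
\item They omit the factor $\Var(\epsilon_1^2)$, which is $2$ for
  Gaussian noise.
\item They state the signal condition with $a_0=1$, although their
  proof calls for a constant that depends on the penalty. Any $\thetab$
  meeting their signal condition meets ours once $\lambda_T$ is divided
  by $a_0$.
\item They claim the rate and the normal limit for all $\alpha_S<1$.
\end{enumerate}
The next result shows that each change is forced.

\begin{proposition}
  \label{prop:sharp}
  Let $\alpha_S\in(0,1)$, $\alpha_T\in(0,1/3)$ and $p=n^2$. Take
  $\xb_i\sim\Ncal(\zero,\Ib)$, $\epsilon_i\sim\Ncal(0,1)$, disjoint $S$
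  and $T$, $\beta_j=s^{-1/2}$ on $S$ and $\theta_j=t^{-1/2}$ on $T$.
  Let $\hat\betab$ be as in Theorem~\ref{thm:var}. Call an estimator
  $\tilde\thetab$ an \emph{oracle solution} if it satisfies
  \eqref{eq:rate} and, with high probability, is a local minimizer of
  \eqref{eq:stage2} supported on $T$.
  \begin{enumerate}
  \item[(a)] If $\lambda_T=n^{\alpha_T-1/2}\log(p)\log(n)$, every oracle
    solution satisfies
    \begin{equation}
      \label{eq:bias}
      \sqrt n\,\thetab'(\tilde\thetab-\thetab)
      =N_n-\big(e+\oP(1)\big)\frac{s}{\sqrt n},\qquad
      N_n\Dconv\Ncal(0,2).
    \end{equation}
    Hence the limiting variance is $2$ if $\alpha_S<1/2$, there is no
    centered normal limit if $\alpha_S\ge1/2$, and there is no oracle
    solution if $\alpha_S>(1+\alpha_T)/2$.
  \item[(b)] If $\alpha_S<1/2$ and $\lambda_T=t^{-1/2}/a_1$ for a fixed
    $a_1\in[1,a)$, there is no oracle solution.
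  \end{enumerate}
\end{proposition}

Both examples meet the hypotheses of the printed theorem. The
restriction on $\alpha_S$ is obscured in the original proof by its
first lemma, which bounds the rows of the hat matrix by
$\OP(n^{-(3-\alpha_S)/4}\log n)$. That bound cannot hold: the squared
row norms sum to $s$, so some row has norm at least $\sqrt{s/n}$.

The last result concerns the reweighted fit. It plays no part in the
proof of Theorem~\ref{thm:var}.

\begin{theorem}
  \label{thm:wls}
  Let the hypotheses of Theorem~\ref{thm:ols} hold. Let $\hat\thetab$
  be any estimator that is supported on $T$ with high probability and
  satisfies $\norm{\hat\thetab-\thetab}=\OP(q_n)$, where
  $q_n\sqrt{t\log n}\to0$ and $\lambda_S\gg q_n\tau_n\log n$. With high
  probability, \eqref{eq:stage3} has a strict local minimizer
  $\hat\betab_w$ with support $S$. Moreover,
  \[
    \norm{\hat\betab_w-\betab}_\infty
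    =\OP\big((q_n+n^{-1/2})\sqrt{\log n}\big),\qquad
    \frac{\sqrt n}{\zeta_w}\vb'(\hat\betab_{w,S}-\betab_S)\Dconv\Ncal(0,1),
  \]
  where $\zeta_w^2=\vb'(\EE\Gb_S(\sigma^{-2}))^{-1}\vb$.
\end{theorem}

The condition $q_n\sqrt{t\log n}\to0$ is not in the original Theorem~3.
It is automatic when $t=O(s)$, and also for the estimator of
Theorem~\ref{thm:var} with $q_n=r_n$; see \eqref{eq:small} below. Our
error bound implies the original one when $q_n\ge n^{-1/2}$. Some lower
bound on $q_n$ is needed there, since $\hat\thetab=\thetab$ is allowed.

\section{Discussion}

Estimating the mean affects the variance score through a fluctuation,
which is negligible for every $\alpha_S<1$, and a bias of order $s/n$.
The two thresholds in Theorem~\ref{thm:var} come from comparing this
bias with $\sqrt{t/n}$ and with $n^{-1/2}$. Going past them requires a
different estimator, for instance one that corrects the squared
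residuals for their bias. As in \citet{ks12}, our results assert that a
good local minimizer exists. They do not say that a given algorithm
finds it.

\section{Appendix}

The first two subsections collect routine tools. The main theorem is
proved in Section~\ref{sec:main}, which depends only on those two.

\subsection{Subgaussian random variables}

For $k\in\{1,2\}$ let
$\norm{Y}_{\Psi_k}=\inf\{c>0:\EE\exp(|Y/c|^k)\le2\}$. The case $k=2$ is
the subgaussian norm. Recall that
$\norm{Y_1Y_2}_{\Psi_1}\le\norm{Y_1}_{\Psi_2}\norm{Y_2}_{\Psi_2}$ and
$\EE Y^2\le C\norm{Y}_{\Psi_1}^2$. We use three standard facts.
\begin{enumerate}
\item[(F1)] If $\norm{Y_l}_{\Psi_k}\le b$ for $l\in[m]$, then
  $\PP[\max_l|Y_l|>bu^{1/k}]\le2me^{-u}$ for $u>0$. This is Markov's
  inequality and a union bound.
\item[(F2)] If $Y_1,\ldots,Y_n$ are i.i.d.\ with
  $\norm{Y_1}_{\Psi_1}\le b$, then for $u>0$
  \[
    \PP\Big[\big|n^{-1}\textstyle\sum_iY_i-\EE Y_1\big|
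    >Cb\big(\sqrt{u/n}+u/n\big)\Big]\le2e^{-u}.
  \]
  This is Bernstein's inequality \citep[Proposition~5.16]{v12}.
\item[(F3)] For every $\cb\in\RR^n$ and $\Bb\in\RR^{n\times n}$,
  \[
    \norm{\cb'\epsb}_{\Psi_2}\le C\norm{\cb},\qquad
    \norm{\epsb'\Bb\epsb-\tr\Bb}_{\Psi_1}\le C\norm{\Bb}_F .
  \]
  The first bound is Hoeffding's \citep[Lemma~5.9]{v12}. The second is
  the Hanson--Wright inequality \citep[Theorem~1.1]{rv13}, weakened by
  $\norm{\Bb}\le\norm{\Bb}_F$.
\end{enumerate}
We apply (F3) conditionally on $\Xb$, with $\cb$ and $\Bb$ functions of
$\Xb$.

The variable $\xb_i'\thetab$ has subgaussian norm at most
$KC_{\max}^{1/2}\bar\theta$, so each moment of $\sigma_i$ and of
$\sigma_i^{-1}$ is bounded in $n$. For $J\in\{S,T\}$, the triangle
inequality shows that $\norm{\xb_{i,J}}^2$ has $\Psi_1$ norm at most
$C|J|$. Put $\bar\sigma=\max_i\max(\sigma_i,\sigma_i^{-1})$. By (F1),
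for any bounded deterministic $\bb$,
\begin{equation}
  \label{eq:design}
  \bar\sigma^2=\oP(\tau_n),\quad
  \max_i\norm{\xb_{i,J}}^2=\OP(|J|\log n),\quad
  \norm{\Xb_J\bb}_\infty=\OP(\sqrt{\log n}).
\end{equation}
In particular $\bar\sigma=\tOP(1)$. By Assumption~3, the signal
conditions of Theorems~\ref{thm:ols} and~\ref{thm:var} give,
respectively,
\begin{equation}
  \label{eq:small}
  \sqrt s\,\lambda_S\le\bar\beta,\qquad \sqrt t\,\lambda_T\le\bar\theta .
\end{equation}
The lower bounds on the tuning parameters then force $\log p=O(n)$,
which also holds in Proposition~\ref{prop:sharp}. So in all our results,
(F2) with $u=2\log p$ gives
\begin{equation}
  \label{eq:columns}
  \max_{j\in[p]}\norm{\Xb_j}=\OP(\sqrt n).
\end{equation}

\subsection{Technical Results}

\begin{lemma}
  \label{lem:gram}
  Let $J\in\{S,T\}$, and let $\omega_i=f_n(\xb_i,\epsilon_i)$ satisfy
  $\sup_n\EE|\omega_1|^k<\infty$ for every $k\ge1$. Then
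  $\norm{\EE\Gb_J(\omega)}=O(1)$ and
  $\norm{\Gb_J(\omega)-\EE\Gb_J(\omega)}=\tOP(\sqrt{|J|/n})$.
\end{lemma}
\begin{proof}
  Cauchy--Schwarz gives
  $\norm{\EE\Gb_J(\omega)}\le C(\EE\omega_1^2)^{1/2}$. Fix $\gamma>0$
  and replace $\omega_i$ by $0$ when $|\omega_i|>n^\gamma$. By Markov's
  inequality for a high moment, this leaves $\Gb_J(\omega)$ unchanged
  with high probability, and it moves the mean by at most
  $C(\EE[\omega_1^2;|\omega_1|>n^\gamma])^{1/2}=O(1/n)$. Now
  $\norm{\omega_i(\vb'\xb_{i,J})^2}_{\Psi_1}\le Cn^\gamma$ for unit
  $\vb$. The norm of a symmetric matrix $\Mb$ is at most
  $2\max|\vb'\Mb\vb|$ over a $1/4$-net of the sphere, and there is such
  a net with at most $9^{|J|}$ points. Apply (F2) with $u=3|J|$ at each
  of them.
\end{proof}

For unit $\vb$, Cauchy--Schwarz also gives
$C_{\min}^2\le\vb'\EE[\Gb_S(\sigma^2)]\vb\cdot\vb'\EE[\Gb_S(\sigma^{-2})]\vb$.
Hence the means of $\Gb_S(1)$, $\Gb_T(1)$ and $\Gb_S(\sigma^{\pm2})$
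have all eigenvalues between two positive constants. With high
probability so do the matrices themselves. We work on this event, which
depends only on $\Xb$, and write
\[
  \Gb=\Gb_S(1),\qquad \Hb=n^{-1}\Xb_S\Gb^{-1}\Xb_S',\qquad
  \Wb=\diag(\sigma_1^{-1},\ldots,\sigma_n^{-1}).
\]

\begin{lemma}
  \label{lem:local}
  Let $f$ be convex and differentiable on $\RR^p$, and let $\hat\bb$ be
  its unique minimizer among vectors supported on $J$. If
  $\min_{j\in J}|\hat b_j|>a\lambda$ and
  $\norm{\nabla f(\hat\bb)}_\infty<\lambda$, then $\hat\bb$ is a strict
  local minimizer of $f(\bb)+\sum_j\rho_\lambda(|b_j|)$.
\end{lemma}
\begin{proof}
  A small step $\hb\ne\zero$ raises the penalty by exactly
  $\lambda\norm{\hb_{J^C}}_1$. If $\hb_{J^C}=\zero$, then $f$ rises by
  uniqueness. Otherwise, by convexity and $\nabla_Jf(\hat\bb)=\zero$,
  $f$ falls by at most
  $\norm{\nabla f(\hat\bb)}_\infty\norm{\hb_{J^C}}_1<\lambda\norm{\hb_{J^C}}_1$.
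\end{proof}

\subsection{Proof of Theorem~\ref{thm:ols}}

We have $\sqrt n\,\vb'(\hat\betab_S-\betab_S)=\cb'\epsb$ with
$c_i=n^{-1/2}\sigma_i\xb_{i,S}'\Gb^{-1}\vb$. By Lemma~\ref{lem:gram} and
\eqref{eq:design}, uniformly over unit $\vb$,
\[
  \norm{\cb}^2=\vb'\Gb^{-1}\Gb_S(\sigma^2)\Gb^{-1}\vb=\zeta_0^2+\oP(1),
  \qquad\norm{\cb}_\infty=\tOP(\sqrt{s/n})=\oP(1).
\]
Lyapunov's theorem, applied given $\Xb$, yields the normal limit.
Letting $\vb$ run over the coordinate vectors, (F3) and (F1) give
$\norm{\hat\betab-\betab}_\infty=\OP(\sqrt{\log(s)/n})=\oP(\lambda_S)$.
The gradient of $\norm{\yb-\Xb\bb}^2/(2n)$ at $\hat\betab$ is
$-n^{-1}\Xb'(\Ib-\Hb)\Wb^{-1}\epsb$. By (F3), (F1) and
\eqref{eq:columns}, its $\ell_\infty$ norm is
$\OP(\bar\sigma\sqrt{\log(p)/n})=\oP(\lambda_S)$. Now apply
Lemma~\ref{lem:local}.\qed

\subsection{Proof of Theorem~\ref{thm:var}}
\label{sec:main}

Define the standardized squared residuals, the score and the Hessian by
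\[
  w_i=\hat\eta_i^2/\sigma_i^2,\qquad \gb=n^{-1}\Xb'(\wb-\one),\qquad
  \Vb=\Gb_T(w),
\]
and let $\mu_i=\EE[w_i\mid\Xb]-1$. The following lemma contains all we
need about the residuals.

\begin{lemma}
  \label{lem:resid}
  Under Assumptions 1--4 and $\log p=O(n)$, we have
  $\norm{\mub}=\OP(s/\sqrt n)$ and
  \begin{align}
    \norm{\gb_T}&=\OP(r_n),&
    \norm{\gb}_\infty&=\OP\big(s/n+\log(p)/\sqrt n\big),\label{eq:score}\\
    \norm{\wb}_\infty&=\OP(\log n),&
    \norm{\Vb-\Sigmab_{TT}}&=\tOP\big(\sqrt{(s+t)/n}\big).\label{eq:hess}
  \end{align}
  Furthermore, for any bounded deterministic $\bb\in\RR^t$,
  \begin{equation}
    \label{eq:direction}
    \bb'\gb_T=n^{-1}\sum_{i\in[n]}(\bb'\xb_{i,T})(\epsilon_i^2-1+\mu_i)
    +\oP(n^{-1/2}).
  \end{equation}
\end{lemma}
\begin{proof}
  Let $\Ab=\Wb\Hb\Wb^{-1}$, with rows $\Ab_i$. Then
  $\Wb\hat\etab=(\Ib-\Ab)\epsb$, so $w_i=(\epsilon_i-\Ab_i\epsb)^2$ and
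  $\mu_i=\norm{\Ab_i}^2-2A_{ii}$. Here
  \begin{equation}
    \label{eq:rows}
    A_{ii}=\frac{\xb_{i,S}'\Gb^{-1}\xb_{i,S}}{n},\qquad
    \norm{\Ab_i}^2
    =\frac{\xb_{i,S}'\Gb^{-1}\Gb_S(\sigma^2)\Gb^{-1}\xb_{i,S}}{n\sigma_i^2}.
  \end{equation}
  Both are at most $C(1+\sigma_i^{-2})\norm{\xb_{i,S}}^2/n$. This
  quantity has second moment $O(s^2/n^2)$, which gives
  $\norm{\mub}=\OP(s/\sqrt n)$. Its maximum over $i$ is $\tOP(s/n)$ by
  \eqref{eq:design}.

  Write $w_i=\epsilon_i^2+\mu_i+\xi_i$. For any $\cb\in\RR^n$,
  \[
    \sum_{i\in[n]}c_i(w_i-\epsilon_i^2)=\epsb'\Bb\epsb,\qquad
    \Bb=(\Ab-2\Ib)'\diag(\cb)\Ab,
  \]
  and so $\cb'\xib=\epsb'\Bb\epsb-\tr\Bb$. Since
  $\norm{\Ab}\le\bar\sigma^2$,
  \[
    \norm{\Bb}_F\le\kappa\norm{\cb},\qquad
    \kappa=(\bar\sigma^2+2)\max_i\norm{\Ab_i}=\tOP(\sqrt{s/n})=\oP(1).
  \]
  Applying (F3) to $\Bb$ and to $\Bb+\diag(\cb)$ gives, conditionally
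  on $\Xb$,
  \begin{equation}
    \label{eq:key}
    \norm{\cb'\xib}_{\Psi_1}\le C\kappa\norm{\cb},\qquad
    \norm{\cb'(\wb-\one-\mub)}_{\Psi_1}\le C(1+\kappa)\norm{\cb}.
  \end{equation}

  The remaining claims are three choices of $\cb$. First take
  $\cb=\Xb_j$ in the second bound. Summing second moments over $j\in T$,
  and using (F1) over $j\in[p]$, we get
  \begin{align*}
    n\norm{\gb_T}&\le\norm{\Xb_T}\big(\norm{\mub}+\OP(\sqrt t)\big),\\
    n\norm{\gb}_\infty&\le\max_j\norm{\Xb_j}\big(\norm{\mub}+\OP(\log p)\big),
  \end{align*}
  which is \eqref{eq:score}. Next take the coordinate vectors in the
  first bound. By (F1), $\max_i|w_i-\epsilon_i^2|=\tOP(\sqrt{s/n})$.
  Hence $\norm{\wb}_\infty=\OP(\log n)$ and
  $\norm{\Vb-\Gb_T(\epsilon^2)}=\tOP(\sqrt{s/n})$, and
  Lemma~\ref{lem:gram} with $\omega_i=\epsilon_i^2$ completes
  \eqref{eq:hess}. Finally, $\cb=\Xb_T\bb$ in the first bound gives
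  \eqref{eq:direction}.
\end{proof}

Let $\phi(z)=e^{-z}-1+z$. Then $\phi\ge0$ and $\phi'(z)=z-\phi(z)$. For
$|z|\le1$ we also have $\phi(z)\ge z^2/3$ and $|\phi'(z)|\le2|z|$. Up to
an additive constant, the unpenalized part of \eqref{eq:stage2} at
$\thetab+\deltab$ is $nL(\deltab)$, where
\[
  L(\deltab)=-\gb'\deltab+n^{-1}\sum_{i\in[n]}w_i\,\phi(\xb_i'\deltab).
\]
This function is convex and $L(\zero)=0$.

\paragraph{Rate.}
Put $R=\max_i\norm{\xb_{i,T}}=\OP(\sqrt{t\log n})$. By
\eqref{eq:score}, \eqref{eq:lambda} and \eqref{eq:small},
$R\norm{\gb_T}=\oP(1)$. By \eqref{eq:hess}, with high probability
$\Vb\succeq(C_{\min}/2)\Ib$. In that case $L$ is strictly convex on the
vectors supported on $T$, and those with $\norm{\deltab}\le1/R$ satisfy
\[
  L(\deltab)\ge\norm{\deltab}\big(C_{\min}\norm{\deltab}/6-\norm{\gb_T}\big).
\]
With high probability the right side is positive when
$\norm{\deltab}=1/R$. The minimizer $\hat\deltab$ over this ball is
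then interior, so it is the unique minimizer of $L$ among all vectors
supported on $T$. From $L(\hat\deltab)\le0$ we get
$\norm{\hat\deltab}\le6\norm{\gb_T}/C_{\min}=\OP(r_n)$. Set
$\hat\thetab=\thetab+\hat\deltab$. If $\alpha_S\le(1+\alpha_T)/2$, then
$r_n=O(\sqrt{t/n})$, which gives \eqref{eq:rate}.

\paragraph{Local minimality.}
For $\deltab$ supported on $T$ with $\norm{\deltab}\le1/R$,
Cauchy--Schwarz gives
\begin{equation}
  \label{eq:grad}
  \norm{\nabla L(\deltab)+\gb}_\infty
  \le\frac2n\norm{\wb}_\infty\max_j\norm{\Xb_j}\,\norm{\Xb_T\deltab_T}
  \le\OP(\log n)\,\norm{\deltab}.
\end{equation}
So $\norm{\nabla L(\hat\deltab)}_\infty=\oP(\lambda_T)$ by
\eqref{eq:score} and \eqref{eq:lambda}. Also
$\min_{j\in T}|\hat\theta_j|\ge(a_0-\oP(1))\lambda_T$.
Lemma~\ref{lem:local}, with $f(\bb)=L(\bb-\thetab)/4$, shows that with
high probability $\hat\thetab$ is a strict local minimizer of
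\eqref{eq:stage2} with support $T$.

\paragraph{Normal limit.}
Because $\phi'(z)=z-\phi(z)$, the two relations
$\nabla_TL(\hat\deltab)=\zero$ and $L(\hat\deltab)\le0$ read
\[
  \Vb\hat\deltab_T-\gb_T=\sum_{i\in[n]}\pi_i\xb_{i,T},\qquad
  \sum_{i\in[n]}\pi_i\le\gb_T'\hat\deltab_T,
\]
with the same numbers $\pi_i=w_i\phi(\xb_i'\hat\deltab)/n\ge0$. Put
$\bb=\Sigmab_{TT}^{-1}\vb$ and multiply the first relation by $\bb'$.
Since $r_n\le2\sqrt{(s+t)/n}$, Lemma~\ref{lem:resid} and
\eqref{eq:design} give
\begin{equation}
  \label{eq:linear}
  \begin{aligned}
  |\vb'\hat\deltab_T-\bb'\gb_T|
  &\le\big(\norm{\bb}\norm{\Vb-\Sigmab_{TT}}
     +\norm{\Xb_T\bb}_\infty\norm{\gb_T}\big)\norm{\hat\deltab}\\
  &=\tOP\big(\sqrt{(s+t)/n}\big)\,\norm{\hat\deltab}.
  \end{aligned}
\end{equation}
Suppose $\alpha_S<1/2$. Then the right side is
$\tOP((s+t)/n)=\oP(n^{-1/2})$. The contribution of $\mub$ to
\eqref{eq:direction} is at most
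$n^{-1}\norm{\Xb_T\bb}\norm{\mub}=\OP(s/n)=\oP(n^{-1/2})$. Therefore
\[
  \frac{\sqrt n}{\zeta}\vb'\hat\deltab_T
  =\frac1{\sqrt n}\sum_{i\in[n]}\frac{\bb'\xb_{i,T}}{\zeta}(\epsilon_i^2-1)
  +\oP(1).
\]
The summands are i.i.d.\ and centered, with variance
$\Var(\epsilon_1^2)$ and bounded third absolute moment. Lyapunov's
theorem gives \eqref{eq:clt}; if the variance is zero, the sum
vanishes.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Lemma~\ref{lem:resid} and the bounds \eqref{eq:grad} and
\eqref{eq:linear} do not use \eqref{eq:lambda}. The last of these holds
for any minimizer of $L$ among vectors supported on $T$. Let
$\tilde\thetab$ be an oracle solution and put
$\tilde\deltab=\tilde\thetab-\thetab$, so that
$\norm{\tilde\deltab}=\OP(\sqrt{t/n})$.

(a) Since $t^{-1/2}\gg\lambda_T+\sqrt{t/n}$, with high probability the
penalty is locally constant in the coordinates $T$ at $\tilde\thetab$.
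By convexity, $\tilde\deltab$ then minimizes $L$ among vectors
supported on $T$. Apply \eqref{eq:linear} and \eqref{eq:direction} with
the unit vector $\vb=\bb=\thetab_T$. With
$\ell_i=\xb_i'\thetab\sim\Ncal(0,1)$, they give
\[
  \sqrt n\,\thetab'\tilde\deltab
  =\frac1{\sqrt n}\sum_i\ell_i(\epsilon_i^2-1)
  +\frac1{\sqrt n}\sum_i\ell_i\mu_i
  +\oP(1)+\tOP\big(\sqrt{t(s+t)/n}\big).
\]
The first term tends in law to $\Ncal(0,2)$. The last is $\oP(1)$ if
$\alpha_S<1/2$ and $\oP(s/\sqrt n)$ otherwise. By \eqref{eq:rows},
\[
  \sum_i\ell_i\mu_i
  =\tr\big\{\Gb^{-1}\Gb_S(e^{\ell})\Gb^{-1}\Gb_S(\ell e^{-\ell})
   -2\Gb^{-1}\Gb_S(\ell)\big\}.
\]
As $\ell_i$ is independent of $\xb_{i,S}$, Lemma~\ref{lem:gram} shows
that each $\Gb_S(\omega)$ here is within $\oP(1)$ of $(\EE\omega_1)\Ib$
in operator norm. Since $\EE e^{\ell_1}=\sqrt e$,
$\EE\ell_1e^{-\ell_1}=-\sqrt e$ and $\EE\ell_1=0$, the trace is
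$-(e+\oP(1))s$. This proves \eqref{eq:bias}. Its left side is
$\OP(\sqrt t)$, which is impossible if $\alpha_S>(1+\alpha_T)/2$.

(b) Now $\norm{\tilde\deltab}\log n=\oP(\lambda_T)$ and
$R\norm{\tilde\deltab}=\oP(1)$. For $j\in T$, stationarity requires
\[
  |\nabla_jL(\tilde\deltab)|=4\rho_{\lambda_T}'(|\tilde\theta_j|)
  =4\lambda_T\Big(\frac{a-a_1}{a-1}+\oP(1)\Big).
\]
But the left side is $\oP(\lambda_T)$ by \eqref{eq:grad} and
\eqref{eq:score}.\qed

\subsection{Proof of Theorem~\ref{thm:wls}}

Put $\Zb=\Wb\Xb$, $\Db=\Gb_S(\sigma^{-2})$ and
$\hat\Db=\Gb_S(\hat\sigma^{-2})$. Let $\tilde\betab$ and $\hat\betab_w$
be the weighted least squares estimators supported on $S$, with weights
$\sigma_i^{-2}$ and $\hat\sigma_i^{-2}$. The residual
$\ub=\Wb(\yb-\Xb\tilde\betab)$ is the projection of $\epsb$ onto the
orthogonal complement of the columns of $\Zb_S$, so
$\norm{\ub}_\infty=\OP(\sqrt{\log n})$. Repeat the proof of
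Theorem~\ref{thm:ols} with $\cb=n^{-1/2}\Zb_S\Db^{-1}\vb$. It shows
that $\tilde\betab$ has the stated normal limit, that
$\norm{\tilde\betab-\betab}_\infty=\OP(\sqrt{\log(s)/n})$, and that
$\norm{n^{-1}\Zb'\ub}_\infty=\oP(\lambda_S)$. It remains to control
$\Deltab=\hat\betab_{w,S}-\tilde\betab_S$.

Let $d_i=\exp(-\xb_i'(\hat\thetab-\thetab))-1$. With $R$ as in
Section~\ref{sec:main}, $Rq_n=\oP(1)$. Hence
$\norm{\db}_\infty=\oP(1)$, $\norm{\db}=\OP(\sqrt n\,q_n)$ and
$\norm{\hat\Db^{-1}}=\OP(1)$. The normal equations give
\[
  \hat\Db\Deltab=n^{-1}\Zb_S'(\db\odot\ub),\qquad\text{so}\qquad
  \norm{\Deltab}=\OP(q_n\sqrt{\log n})=\oP(\lambda_S).
\]
This proves the error bound. The loss in \eqref{eq:stage3}, divided by
$2n$, has gradient $-n^{-1}\Zb'\{(\one+\db)\odot(\ub-\Zb_S\Deltab)\}$ at
$\hat\betab_w$. By Cauchy--Schwarz, this is within
$\OP(\bar\sigma q_n\sqrt{\log n})=\oP(\lambda_S)$ of $-n^{-1}\Zb'\ub$ in
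$\ell_\infty$ norm. So Lemma~\ref{lem:local} applies.

For the normal limit, let $\Mb$ be any matrix that is a function of
$\Xb$, with rows $\Mb_1,\ldots,\Mb_n$. When
$\norm{\hat\thetab-\thetab}\le q$, the exponential series gives
\[
  \norm{\Mb'(\db\odot\ub)}\le\sum_{k\ge1}\frac{q^k}{k!}
  \Big\lVert\sum_{i\in[n]}u_i\,\Mb_i'\otimes\xb_{i,T}^{\otimes k}\Big\rVert .
\]
Since $\EE[\ub\ub'\mid\Xb]\preceq\Ib$, the right side has conditional
mean at most $(e^{qR}-1)\norm{\Mb}_F$. Taking $q$ to be a large
multiple of $q_n$ yields $\norm{\Mb'(\db\odot\ub)}=\oP(\norm{\Mb}_F)$.
Put $\bb=(\EE\Db)^{-1}\vb$. The choices $\Mb=\Zb_S$ and $\Mb=\Zb_S\bb$
give $\norm{\Deltab}=\oP(\sqrt{s/n})$ and
$\bb'\hat\Db\Deltab=\oP(n^{-1/2})$. By independence of the rows,
\[
  \EE\norm{(\Db-\EE\Db)\bb}^2
  \le n^{-1}\EE\big[\sigma_1^{-4}(\bb'\xb_{1,S})^2\norm{\xb_{1,S}}^2\big]
  =O(s/n).
\]
We use the first bound on $\norm{\Deltab}$ in the first term below and
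the second bound in the second term:
\begin{align*}
  |\vb'\Deltab-\bb'\hat\Db\Deltab|
  &\le\norm{(\Db-\EE\Db)\bb}\norm{\Deltab}
   +n^{-1}\norm{\Zb_S\bb}_\infty\norm{\db}\norm{\Zb_S\Deltab}\\
  &=\OP\big(\bar\sigma q_n\sqrt{\log n}\,\sqrt{s/n}\big)
   =\oP\big(\lambda_S\sqrt{s/n}\big).
\end{align*}
By \eqref{eq:small} this is $\oP(n^{-1/2})$. Thus
$\vb'\Deltab=\oP(n^{-1/2})$, and $\hat\betab_w$ has the same normal
limit as $\tilde\betab$.\qed

\end{document}
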